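\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{Multilevel Double Loop Cylindrical Collocation:\\ Bayesian Optimal Experimental Design at the Cost of One Forward Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing an experiment by its expected information gain means maximizing a nested integral whose integrand concentrates as the noise level $\sigma$ decreases. We study the work of this task for forward models that are analytic in a fixed number of parameters and design variables, when a solve with error $h^\eta$ costs $h^{-\gamma}$. The posterior may be multimodal, singular, or spread along a manifold. We construct a deterministic multilevel method that returns a design and certifies its global optimality up to a tolerance $\TOL$. Its total work, including all arithmetic, is a constant multiple of one solve on its finest mesh. The main step is to show that, for any polynomial model, the expected information gain can be evaluated and globally maximized to $N$ digits in time polynomial in $N$, the input size and $\log(1/\sigma)$. We then determine when the mesh must resolve the noise. For a fixed design, the work of certified estimation is bounded uniformly in $\sigma$ if and only if the observations are functionally independent or almost every parameter is identifiable. For embeddings the optimal work is of order $\TOL^{-\gamma/\eta}$ at every noise level. Up to logarithms, the same holds for generic models with different numbers of parameters and observations. When the criterion fails, the discretization can create spurious information, for which we give a formula, and the optimal work is of order $(\sigma\sqrt{\TOL})^{-\gamma/\eta}$ as $\sigma\to0$.
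\end{abstract}

\section{Introduction}

An experiment has to be planned before any of its data exist. Bayesian optimal experimental design ranks the candidate plans by the Expected Information Gain (EIG) of Lindley \cite{Lindley}. When the experiment is described by a Partial Differential Equation (PDE), three costs multiply: each model evaluation is a numerical solve, the EIG is a nested integral of such evaluations, and this integral must be maximized over the designs. Accurate experiments are the hardest ones, because their posteriors are the most concentrated.

The Double Loop Monte Carlo estimator \cite{Ryan} has work of order $\TOL^{-3-\gamma/\eta}$ for one design. The Laplace method \cite{LSTW} and Laplace-based importance sampling \cite{BDELT} remove or shorten its inner loop when the posterior is nearly Gaussian; see \cite{SSW} for their robustness to small noise in that situation. Beck, Dia, Espath and Tempone \cite{BDET} distributed the computation over a hierarchy of meshes. They proposed a multilevel Monte Carlo estimator and a multilevel stochastic collocation estimator. The latter was faster in their impedance tomography example, but they proved no work bound for it, and they left the maximization aside. Goda et al.\ \cite{GHI} obtained work $\TOL^{-2}$ for exact models. Quasi-Monte Carlo rules are analyzed in \cite{KS,BCEKT,CHHS,BLT}, and the multilevel version in \cite{BCEKT} has work close to $\TOL^{-1-\gamma/\eta}$. These rates concern a fixed noise level. So does the stability theory of Duong et al.\ \cite{DHR} for surrogate models, such as the polynomial surrogates of \cite{HM}.

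Two questions arise from \cite{BDET}. Can deterministic quadrature exploit the regularity of the model when the noise is small and the Laplace approximation is invalid? And must the mesh be refined as the noise decreases? The discretization error in \cite{BDET} is measured in units of the noise, which suggests that it must. However, the same discrete model generates the data and defines the likelihood, so much of this error may cancel.

In this work, we answer both questions for analytic models with $d$ parameters, $q$ observations and $k$ design variables, where $d,q,k$ are fixed. Theorem \ref{thm:poly} shows that the nested integration and the global maximization have polylogarithmic cost, without any nondegeneracy condition. Theorem \ref{thm:bias} shows that the discretization bias is uniform in the noise exactly for the models that we call regular (Definition \ref{def:reg}). Together they lead to the Multilevel Double Loop Cylindrical Collocation (MLDLCC) method. It chooses its mesh from guaranteed error bounds and is not told which type of model it is given. Theorems \ref{thm:work} and \ref{thm:lower} give the following orders of work.

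\begin{center}
\begin{tabular}{lll}
\hline
Model & Work of MLDLCC & Matching lower bound\\
\hline
any & $(\sigma\,\TOL)^{-\gamma/\eta}$ & in the worst case\\
regular for almost every design & $\TOL^{-b(g)}$ for all $\sigma$ & \\
embedding for every design & $\TOL^{-\gamma/\eta}$ for all $\sigma$ & for each model\\
generic, $d\ne q$, fixed design & $\TOL^{-\gamma/\eta}$ up to logarithms, for all $\sigma$ & up to logarithms\\
not regular, fixed design & $(\sigma\sqrt{\TOL})^{-\gamma/\eta}$ as $\sigma\to0$ & for each model\\
\hline
\end{tabular}
\end{center}

For fixed $\sigma$ and a fixed design, the order $\TOL^{-\gamma/\eta}$ follows readily from multilevel interpolation \cite{TJWG,HNTT} and tensor quadrature. What is new is the dependence on $\sigma$, the certified maximization, and the classification. These are complexity results. Their constants grow rapidly with the dimensions, and the sampling methods above require less smoothness.

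Our quadrature combines the cylindrical decomposition of Collins \cite{Collins,BPR} with the idea, due to Yomdin \cite{Yomdin} and to Binyamini and Novikov \cite{BN}, of covering most of a semialgebraic set by few charts with large complex extensions. Lemma \ref{lem:cells} is an elementary algorithmic version of that idea. Elimination has been used for single integrals over semialgebraic sets in \cite{LMS,Saye}. In the nested problem, the inner integral must also be kept free of complex zeros.

Section \ref{sec:setting} states the problem. Section \ref{sec:dlcc} treats polynomial models, and Section \ref{sec:bias} analyzes the bias. Section \ref{sec:ml} presents the multilevel method, its work, and the lower bounds.

\section{Problem setting}\label{sec:setting}

\subsection{Bayesian optimal experimental design}

The data are
\[
Y=g(\theta,\xi)+\sigma Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_q),\quad 0<\sigma\le1 .
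\]
The parameter $\theta$ has the uniform prior $\pi$ on $\Theta=[-1,1]^d$ and is independent of $Z$. The design $\xi$ lies in $\Xi=[-1,1]^k$, and $k=0$ means that it is fixed. A fixed noise covariance can be absorbed in $g$, and $N_e$ repetitions replace $\sigma$ by $\sigma/\sqrt{N_e}$.

We write $\MI$ for mutual information and $\Ent$ for discrete or differential entropy. The EIG of a bounded map $f:\Theta\to\R^q$ is
\begin{equation}\label{eq:eig}
I_\sigma(f)=\MI\big(\theta;f(\theta)+\sigma Z\big)=-\int_{\R^q}p\log p\,dy-\frac q2\log(2\pi e\sigma^2),
\end{equation}
where the evidence $p$ is the density of $f(\theta)+\sigma Z$. We set $I_\sigma(g,\xi)=I_\sigma(g(\cdot,\xi))$ and $I^*_\sigma(g)=\max_\xi I_\sigma(g,\xi)$, and we use the same notation for other functionals. With $r=\min(d,q)$, the normalized EIG is
\[
J_\sigma=I_\sigma-r\log(1/\sigma).
\]

\subsection{Numerical approximation of the forward model}

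Let $\|\cdot\|_\rho$ be the supremum norm on the Bernstein polyellipse of parameter $\rho>1$ around $\Theta\times\Xi$, and let $h_\ell=2^{-\ell}$. The following assumption is of the type used in the analysis of multilevel collocation \cite{TJWG,HNTT}.

\begin{Assumption}\label{as:g}
The constants $\rho>1$ and $M,C_w,\eta,\gamma>0$ are known.\\
\textbf{[Analyticity]} The model $g$ and its discretizations $g_\ell$, $\ell\ge0$, are holomorphic in the polyellipse and real on $\Theta\times\Xi$, and $\|g\|_\rho<M$.\\
\textbf{[Convergence]} $\|g-g_\ell\|_\rho\le C_wh_\ell^\eta$.\\
\textbf{[Work]} One evaluation of $g_\ell$ at a point of $\Theta\times\Xi$ costs $h_\ell^{-\gamma}$.
\end{Assumption}

A method learns about $g$ only through these evaluations. We call it \emph{reliable} if, for every hierarchy satisfying Assumption \ref{as:g}, every $\sigma$ and every $\TOL\in(0,\frac12]$, it returns $\hat\xi\in\Xi$ and a number $\hat J$ with
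\begin{equation}\label{eq:goal}
\hat J\le J_\sigma(g,\hat\xi)\le J^*_\sigma(g)\le\hat J+\TOL .
\end{equation}
A randomized method must achieve \eqref{eq:goal} with probability at least $2/3$. The work is the cost of the evaluations plus the number of bit operations. We denote by $W(g,\sigma,\TOL)$ the supremum of the expected work over all admissible hierarchies with limit $g$.

The constants $C,c>0$ may change from line to line. They depend only on $d,q,k$ and the constants in Assumption \ref{as:g}, so a method may use them. The constants $C_g,c_g,b>0$ may also depend on the model. No constant depends on $\sigma$ or $\TOL$.

\subsection{Regular models}

For $f\in C^2(\Theta;\R^q)$, let $s(\theta)$ be the $r$th largest singular value of $Df(\theta)$, and let $\Delta(\theta)$ be the product of the $r$ largest. Thus $\Delta^2$ is the sum of the squared $r\times r$ minors. Put
\[
\nu(f)=\max_\Theta\Delta,\qquad m(\theta)=\inf_{\theta'\ne\theta}\frac{|f(\theta)-f(\theta')|}{|\theta-\theta'|}.
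\]

\begin{Definition}\label{def:reg}
An analytic map $f:\Theta\to\R^q$ is \emph{regular} if either
\begin{itemize}
\item $q\le d$ and $Df$ has rank $q$ at some point, or
\item $q>d$ and $f^{-1}(f(\theta))=\{\theta\}$ for almost every $\theta$.
\end{itemize}
It is an \emph{embedding} if $\inf_\Theta m>0$.
\end{Definition}

An analytic map has its maximal rank almost everywhere. By the constant rank theorem, a regular map therefore has $s>0$ almost everywhere. If $q>d$, compactness then gives $m>0$ almost everywhere. Regular maps may have folds, cusps and self-intersections.

Embeddings are regular. If $g(\cdot,\xi)$ is an embedding for every $\xi$, then compactness gives a lower bound on $m$ that is uniform in $\xi$. By Whitney's dimension count this is the generic situation when $q\ge2d+k+1$. The example in \cite{BDET} has $d=4$, $q=9$ and $k=0$.

\section{Double Loop Cylindrical Collocation}\label{sec:dlcc}

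We use the following facts from \cite[Chapters 8, 10, 11 and 14]{BPR}. When the number of variables is fixed, each of these tasks takes a number of bit operations polynomial in the number, degrees and bit lengths of the input polynomials:
\begin{itemize}
\item computing resultants and greatest common divisors;
\item eliminating quantifiers and deciding first-order sentences over $\R$;
\item carrying out a fixed number of nested real root extractions, as in the lifting phase of a cylindrical decomposition, and approximating the results to polynomially many digits.
\end{itemize}
In particular, bisection maximizes a polynomial over a cube to $N$ digits in time polynomial in $N$ and the input size.

\subsection{Cylindrical cells}

Fix $R\ge2$ and let $\D^j=\{t\in\mathbb C^j:|t_i|\le R\}$. A function $F$ holomorphic near $\D^j$ is \emph{$\omega$-flat} if $F(0)\ne0$ and $|F/F(0)-1|\le\omega$ on $\D^j$. A \emph{$j$-cell} is a map $\varphi=(\varphi_1,\dots,\varphi_j)$ of the form
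\[
\varphi_i(t)=a_i(t_1,\dots,t_{i-1})+b_i(t_1,\dots,t_{i-1})\,t_i ,
\]
where $a_i,b_i$ are holomorphic near $\D^{i-1}$, and $a_i\in\R$, $b_i>0$ at real points. Its Jacobian determinant is $\prod_ib_i$.

A \emph{tree with defect $\varepsilon$} is a rooted tree whose vertices at depth $j\le n$ are $j$-cells, each extending its parent, with the following property. For each vertex of depth $j<n$ and each $t\in[-1,1]^j$, the intervals $[a_{j+1}-b_{j+1},a_{j+1}+b_{j+1}]$ of its children lie in $[-1,1]$, have disjoint interiors, and leave a length of at most $\varepsilon$ uncovered.

\begin{lemma}\label{lem:cells}
Fix $n$ and $R$, and let $D\ge2$. Let $\mathcal F$ consist of at most $D$ nonzero polynomials in $\mathbb Q[x_1,\dots,x_n]$ with degrees and bit lengths at most $D$. In $D^C$ operations one can construct a tree of depth $n$ and defect $2^{-D}$ such that, on each leaf $\varphi$, all $b_i$ and all $P\circ\varphi$, $P\in\mathcal F$, are $D^{-1}$-flat. The functions $\varphi_i,b_i$ can be evaluated at rational points of $[-1,1]^n$ in time polynomial in $D$, the bit length of the point, and the number of digits required.
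\end{lemma}

\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Write the variables as $(x,z)$ with $z=x_n$, and put $\omega=1/(20D^2)$.

\emph{Projection.} Let $\zeta_1,\zeta_2,\dots$ be the roots in $z$ of $(z^2-1)\prod_{P\in\mathcal F}P$, taken in an algebraic closure of $\mathbb Q(x)$. Let $S$ be the set of all $(\zeta_i+\zeta_j)/2$. It contains the roots, and in particular $\pm1$. Both $S$ and the set of its nonzero differences are Galois invariant. They are therefore the root sets of squarefree polynomials $A(x,z)$ and $B(x,z)=\sum_iB_i(x)z^i$ with integer coefficients. These are computed by resultants and greatest common divisors, and have degrees and bit lengths at most $D^C$.

Apply the induction hypothesis, with a sufficiently large power of $D$ in place of $D$, to the discriminant of $A$ and all nonzero $z$-coefficients of $A$, $B$ and the members of $\mathcal F$. Let $\varphi$ be a leaf of the resulting tree. The leading coefficient and the discriminant of $A$ do not vanish on $\varphi(\D^{n-1})$. Hence the roots of $A(\varphi(t),\cdot)$ are holomorphic functions of $t$ that never coincide. Since $\varphi$ is locally biholomorphic, composition with $\varphi$ embeds $\mathbb Q(x)$ in the meromorphic functions, and we may identify $S$ with this set of functions.

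The roots are simple and $A$ is real. So an element of $S$ that is real at one real point is real at all real points. At a real point, the real part of every $\zeta_i$ is the value of such a real element of $S$.

\emph{Differences of roots.} Let $v$ be a nonzero difference of two elements of $S$. It has no zeros, and $\sum_iB_i(\varphi)v^i=0$. At each point, the largest term of this sum is at most $\deg B$ times the second largest in modulus. The nonzero $B_i\circ\varphi$ are $\frac12$-flat. Hence $\log|v|$ always lies within $\log(3\deg B)$ of one of the numbers
\[
\frac{\log|B_i(\varphi(0))|-\log|B_j(\varphi(0))|}{j-i},\qquad i\ne j,\quad B_iB_j\ne0 .
\]
There are at most $D^C$ of these, and $\D^{n-1}$ is connected. So the harmonic function $\log|v|$ has oscillation at most $D^C$. It follows that $|\nabla\log v|\le D^C$ where all $|t_i|\le3/2$.

Divide $[-1,1]$ into $D^{C}$ equal parts, in every coordinate and at every depth of the tree, and rescale each part to $[-1,1]$. The result is a tree with the same defect. For a large enough exponent, every difference $v$ is $\omega$-flat on every leaf. So are the $b_i$ and the leading coefficients of the members of $\mathcal F$.

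\emph{Lifting.} Partition $[2^{-D-2},1-2^{-D-2}]$ into at most $D^C$ dyadic intervals $T$ with $R|T|\le\omega\operatorname{dist}(T,\{0,1\})$. Let $\lambda_T$ be the increasing affine map of $[-1,1]$ onto $T$. Both $\lambda_T$ and $1-\lambda_T$ are $\omega$-flat. For each $T$ and each pair of consecutive real elements $-1\le u<u'\le1$ of $S$, add the child
\[
z=u+(u'-u)\lambda_T(t_n).
\]
The uncovered length is at most $2^{-D}$, and $b_n=(u'-u)|T|/2$ is $\omega$-flat.

Let $\zeta$ be a root of some $P\in\mathcal F$. Its real part at $t=0$ is not strictly between $u(0)$ and $u'(0)$. If it is at most $u(0)$, write
\[
z-\zeta=(u-\zeta)+(u'-u)\lambda_T .
\]
Each summand is zero or $3\omega$-flat, and at $t=0$ each has modulus at most $|z-\zeta|\neq0$. Thus $z-\zeta$ is $6\omega$-flat. In the other case, use $z-\zeta=(u'-\zeta)-(u'-u)(1-\lambda_T)$. Multiplying the factors of $P$ gives flatness $(1+6\omega)^{D+1}-1\le1/D$.

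Finally, evaluating a cell involves $n$ nested root extractions and rational convex combinations. This takes polynomial time.
\end{proof}

\subsection{Double Loop Cylindrical Collocation (DLCC) estimator}

The estimator applies tensor quadrature on the cells of one tree, with the variables in the order design, data, parameter.

\begin{theorem}\label{thm:poly}
Fix $d,q,k$. Let $G:\Theta\times\Xi\to\R^q$ be a polynomial map with rational coefficients, and let $\sigma\in(0,1]$ be rational. Let $N\ge2$ bound the degree of $G$ and the bit lengths of its coefficients and of $\sigma$. A deterministic algorithm finds, in $N^C$ bit operations, $\hat\xi\in\Xi$ and a number $v$ such that
\[
|v-I_\sigma(G,\hat\xi)|\le2^{-N},\qquad|v-I^*_\sigma(G)|\le2^{-N}.
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large. The quantities $|G|$, $|\nabla G|$ and $1/\sigma$ are at most $2^{CN}$. Choose $\Lambda=2^{CN}$ so large that the part of the integral in \eqref{eq:eig} outside $[-\Lambda,\Lambda]^q$ is at most $2^{-2N}$ for every design.

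\emph{Cells.} Let $n=k+q+d$ and $R=2^{n+1}$. Let $K$ be a large multiple of $N$. Apply Lemma \ref{lem:cells}, in the variables $(\xi,y/\Lambda,\theta)$, to the single polynomial
\[
P=1+\sigma^{-2}\sum_{i=1}^q\big(y_i-G_i(\theta,\xi)\big)^2 ,
\]
with $20(K+n)\le D\le N^C$. Discard the leaves with $P(\varphi(0))>K$. On these leaves $P\ge K/2$ at real points, so the likelihood is at most $C\sigma^{-q}e^{-K/4}$. On a retained leaf, $P\circ\varphi$ differs from $P(\varphi(0))$ by at most $K/D$. The inner integrand
\[
\Psi=2^{-d}(2\pi\sigma^2)^{-q/2}\,e^{(1-P\circ\varphi)/2}\prod_{i>k+q}b_i
\]
is therefore $\frac14$-flat, with $\Psi(0)>0$.

\emph{Inner integral.} For each $(k+q)$-cell, let $\tilde p$ be the sum, over its retained leaves, of the integrals of $\Psi$ over $[-1,1]^d$ in the last $d$ variables. At real points of the cell,
\begin{equation}\label{eq:ptilde}
0\le p-\tilde p\le C\sigma^{-q}\big(2^{-D}+e^{-K/4}\big).
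\end{equation}
Either $\tilde p\equiv0$, or $|\tilde p/p_0-1|\le\frac14$ on all of $\D^{k+q}$, where $p_0=2^d\sum\Psi(0)$. Thus a nonzero $\tilde p$ has no complex zeros. Moreover $p_0\le C\sigma^{-q}$, because $\tilde p\le p$ at real points. Hence $\tilde p\log\tilde p$ is holomorphic and bounded by $2^{CN}$ on $\D^{k+q}$.

\emph{Outer integral.} For each $k$-cell, sum over the $(k+q)$-cells that extend it to form
\[
\tilde H=-\Lambda^q\sum\int_{[-1,1]^q}\tilde p\log\tilde p\prod_{k<i\le k+q}b_i\;dt_{k+1}\cdots dt_{k+q}.
\]
Flatness and disjointness give $\sum\prod|b_i|\le C$. So $\tilde H$ is holomorphic and bounded by $2^{CN}$ on $\D^k$. We also have
\begin{equation}\label{eq:xlogx}
|x\log x-x'\log x'|\le CN|x-x'|^{1/2}\qquad(0\le x,x'\le2^{CN},\ |x-x'|\le1).
\end{equation}
If $K/N$ is large enough, \eqref{eq:ptilde} and \eqref{eq:xlogx} show that $\tilde H$ is within $2^{1-2N}$ of $-\int p\log p$ at real points.

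\emph{Collocation.} Suppose that $F$ is holomorphic and bounded by $1$ on $\D^j$, $j\le n$. Its tensor interpolant at $w+1$ equispaced points per direction has error at most $C2^{-w}$ on $[-1,1]^j$. Indeed, the Taylor remainder is at most $CR^{-w}$ and the Lebesgue constant is at most $2^{nw}$.

Interpolate $\tilde H$ with degree $w_1$. Compute its nodal values by integrating interpolants of degree $w_2$ of the outer integrands. Compute the required values of $\tilde p$ by integrating interpolants of degree $w_3$ of $\Psi$, replacing negative results by zero. Nodal errors are amplified only by the Lebesgue constants, by factors $2^{CN}$, and through \eqref{eq:xlogx}. We can therefore choose $w_1,w_2,w_3$ and the working precision, in this order, all of size $O(N)$, so that the total error is at most $2^{-2N}$. On each $k$-cell this gives a rational polynomial within $2^{2-2N}$ of $I_\sigma(G,\varphi(\cdot))$.

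\emph{Maximization.} If $k=0$ we are done. Otherwise, maximize these polynomials over $[-1,1]^k$, take the best point, and round its image to obtain $\hat\xi$. The $k$-cells omit a volume of at most $C2^{-D}$, so every design is within $C2^{-D/k}$ of one of them. By Lemma \ref{lem:basic}(ii) below, $I_\sigma(G,\cdot)$ has Lipschitz constant at most $2^{CN}$. The omitted designs and the rounding thus contribute at most $2^{-2N}$. All steps take $N^C$ operations.
\end{proof}

\section{Bias analysis}\label{sec:bias}

\subsection{Perturbation of the forward model}

The first lemma collects known facts. First-order bounds like that in (ii) appear in \cite{PW,DHR}.

\begin{lemma}\label{lem:basic}
Let $f,u:\Theta\to\R^q$ be bounded and measurable, and let the prior be arbitrary.
\begin{enumerate}
\item[(i)] If $\sigma\le\tau$, then $0\le I_\sigma(f)-I_\tau(f)\le q\log(\tau/\sigma)$.
\item[(ii)] We have $|I_\sigma(f+u)-I_\sigma(f)|\le2\sqrt q\,\|u\|_\infty/\sigma$. There is a linear functional $I_f'$, of norm at most $2\sqrt q/\sigma$, with
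\[
|I_\sigma(f+u)-I_\sigma(f)-I_f'[u]|\le2q\|u\|_\infty^2/\sigma^2 .
\]
\item[(iii)] If a map $\tilde f$ into any Euclidean space satisfies $|\tilde f(\theta)-\tilde f(\theta')|\le|f(\theta)-f(\theta')|$ for all $\theta,\theta'$, then $I_\sigma(\tilde f)\le I_\sigma(f)$. If $|u(\theta)-u(\theta')|\le\epsilon|f(\theta)-f(\theta')|$ with $\epsilon\le\frac12$, then $|I_\sigma(f+u)-I_\sigma(f)|\le2q\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding independent noise decreases mutual information and increases entropy. This proves (i).

For (ii), let $f_t=f+tu$, let $p_t$ be its evidence, and put $F_t=-\log p_t(f_t(\theta)+\sigma Z)$. Let $\langle\cdot\rangle$ denote the average over a posterior sample $\theta'$, and put
\[
Z'=Z+\frac{f_t(\theta)-f_t(\theta')}\sigma,\qquad v=\frac{u(\theta)-u(\theta')}\sigma .
\]
The vector $Z'$ is standard Gaussian, since $(\theta',Y)$ and $(\theta,Y)$ have the same law. Differentiation gives
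\begin{equation}\label{eq:deriv}
F_t'=\langle Z'\cdot v\rangle,\qquad F_t''=\langle|v|^2\rangle-\big(\langle(Z'\cdot v)^2\rangle-\langle Z'\cdot v\rangle^2\big).
\end{equation}
Hence $\E|F_t'|^2$ and $|\E F_t''|$ are at most $4q\|u\|_\infty^2/\sigma^2$. Since $I_\sigma(f_t)-\E F_t$ is constant, (ii) follows. We also record that
\begin{equation}\label{eq:L2}
\E|F_1-F_0|^2\le4q\|u\|_\infty^2/\sigma^2 .
\end{equation}

Aishwarya and Li \cite[Theorem 1.7]{AL} proved that $\Ent(T(X)+\sigma Z)\le\Ent(X+\sigma Z)$ for every $1$-Lipschitz $T:\R^n\to\R^n$ and every $X$ independent of $Z$. Padding with zero coordinates and Kirszbraun's extension theorem give the first claim in (iii). For the second, note that $f+u$ is a contraction of $(1+\epsilon)f$ and that $(1-\epsilon)f$ is a contraction of $f+u$. Then use (i).
\end{proof}

The next bound allows singular points. Define
\[
\chi=\begin{cases}m,&d<q,\\ s^2,&d\ge q,\end{cases}\qquad\Phi_f(\delta)=\E\min(1,\delta/\chi).
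\]

\begin{proposition}\label{prop:cond}
If $\|f\|_{C^2}\le C$, $\|u\|_{C^2}\le\delta\le\frac12$ and $\tau\le1$, then
\[
|I_\tau(f+u)-I_\tau(f)|\le C\,\Phi_f(\delta)\log\frac1{\tau\delta}.
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_f(\delta)$, and note that $\Phi\ge c\delta$. Any signal bounded by $C$ has information between $0$ and $C\log(2/\tau)$, so we may assume that $\Phi$ is small. The information of a mixture with weights $1-\epsilon,\epsilon$ differs from the weighted mean of the two informations by at most the binary entropy of $\epsilon$. Two laws at total variation distance $\epsilon$ are such mixtures with a common first component. Therefore a change of $C\Phi$ in total variation alters the information by at most $C\Phi\log(1/(\tau\delta))$.

Let $d<q$. Since $\pi(m<2\delta)\le2\Phi$, we may condition the prior on $\{m\ge2\delta\}$. In \eqref{eq:deriv} we then have $|v|\le\epsilon(\theta)|Z'-Z|$, where $\epsilon=2\delta/m\le1$ and $\E\epsilon\le C\Phi$. Split the expectation according to whether $|Z|^2+|Z'|^2$ exceeds $C\log(1/\delta)$. This gives
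\[
|\E F_t'|\le2\,\E\big[\epsilon(\theta)(|Z|^2+|Z'|^2)\big]\le C\Phi\log(1/\delta)+\delta ,
\]
and we integrate over $t\in[0,1]$.

Let $d\ge q$. We use the integration by parts familiar from Malliavin calculus. Put $\psi=\min(1,(s/\sqrt\delta-2)_+)$. On its support define $V_t=(Df_t)^+u$, where $+$ denotes the pseudoinverse. There we have $|V_t|\le C\delta/s$, $|DV_t|\le C\delta/s^2$ and $|\nabla\psi|\le C/s$. For smooth $\phi$ with $|\phi|\le1$, the divergence theorem and the trace inequality give
\[
\Big|\frac d{dt}\int\phi(f_t)\psi\,d\pi\Big|=\Big|\int\nabla(\phi\circ f_t)\cdot\psi V_t\,d\pi\Big|\le C\|\psi V_t\|_{W^{1,1}(\Theta)}\le C\Phi .
\]
Also $\int(1-\psi)\,d\pi\le9\Phi$. So the laws of $f(\theta)$ and $(f+u)(\theta)$ are within $C\Phi$ in total variation.
\end{proof}

\subsection{Continuation in the noise level}

We now bound the EIG at all noise levels $\sigma\le\tau$ by quantities computed at level $\tau$. Throughout this subsection
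\[
\lambda=\tau^{1/4}\le c .
\]
For $d\le q$, the classical Laplace value \cite{LSTW} of the normalized EIG is
\[
\Lap(f)=d\log2-\tfrac d2\log(2\pi e)+\E\log\Delta .
\]

\begin{proposition}\label{prop:cont}
Let $\|f\|_{C^2}\le C$, $\log s\in L^2(\pi)$ and $\sigma\le\tau$. Put $\mathcal E=C\lambda+r\,\E\log(1+C\lambda^3/s^2)$. Then $J_\sigma(f)\ge J_\tau(f)-\mathcal E$. If $d\le q$, then also
\begin{equation}\label{eq:laplace}
-C\big(\pi(m<\lambda)+\lambda\big)^{1/2}\big(\log(1/\lambda)+\|\log s\|_{L^2}\big)\le J_\sigma(f)-\Lap(f)\le\mathcal E .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Linear maps.} Let $x$ be uniform on a cube of side $a$ in $\R^r$. Let $A$ be an injective matrix with least singular value $s_A$ and product of singular values $\Delta_A$. Observing $Ax+\sigma Z$ is equivalent to observing $x+Z_A$, where $Z_A\sim\mathcal N(0,\sigma^2(A^TA)^{-1})$. Hence
\begin{equation}\label{eq:linear}
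\MI(x;Ax+\sigma Z)=r\log\frac a\sigma+\log\Delta_A-\frac r2\log(2\pi e)+\mathcal R,\qquad 0\le\mathcal R\le r\log\Big(1+\frac{C\sigma}{as_A}\Big),
\end{equation}
where $\mathcal R=\Ent(x+Z_A)-\Ent(x)$.

To prove the upper bound, enlarge the covariance of $Z_A$ to $(\sigma/s_A)^2\mathrm{Id}$. It then suffices to show $\Ent(U+tZ_1)\le\log(1+Ct)$ for $U$ uniform on $[0,1]$. For $t\ge1$ this follows from the variance. For $t\le1$, Gibbs' inequality with the density proportional to $\exp(-\operatorname{dist}(\cdot,[0,1])/t)$ gives the bound $\log(1+2t)+t/2$.

\emph{Localization.} Take the maximal dyadic subcubes $Q$ of $\Theta$ whose sides satisfy $a_Q\le\lambda\min_Qs$. They partition $\Theta$ up to a null set. Since $s$ is Lipschitz and $\lambda$ is small, $\lambda s/3\le a_Q\le\lambda s$ on $Q$.

Let $A_Q$ consist of $r$ columns of $Df$ at the center of $Q$, chosen to span the largest volume. By Cramer's rule, its least singular value is at least $cs$ on $Q$. Let $V$ be the random variable consisting of the cube $Q$ that contains $\theta$ and the $d-r$ coordinates that were not chosen. Given $V$, the map $f$ differs from the linear map $A_Q$ by a function with Lipschitz constant $Ca_Q\le C\lambda s$. By Lemma \ref{lem:basic}(iii), the conditional information is given by \eqref{eq:linear} up to an error $C\lambda$. The remainder satisfies $0\le\mathcal R\le r\log(1+C\lambda^3/s^2)$.

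Now use the chain rule $I_\sigma(f)=\MI(V;Y)+\MI(\theta;Y\mid V)$. The first term does not decrease when the noise is lowered from $\tau$ to $\sigma$. This proves the first claim.

\emph{The case $d\le q$.} Here $V=Q$ and $\Ent(Q)=d\,\E\log(2/a_Q)$. Also $\log\Delta$ varies by at most $C\lambda$ on each cube. Therefore
\[
-C\lambda\le J_\sigma(f)-\Lap(f)+\Ent(Q\mid Y)\le\mathcal E .
\]
Let $\hat\theta$ minimize $|Y-f(\cdot)|$. On $\{m\ge\lambda\}$ we have $|\hat\theta-\theta|\le2\lambda^3|Z|$, and $a_Q\ge\lambda^2/3$ because $s\ge m$ almost everywhere. So the event $E$ that $\hat\theta$ is not in the interior of $Q$ has probability at most $\pi(m<\lambda)+C\lambda$. As in Fano's inequality,
\[
\Ent(Q\mid Y)\le\Ent(1_E)+\E\big[1_E\log(1/\pi(Q))\big].
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:laplace}.
\end{proof}

For analytic maps the error $\mathcal E$ can be made explicit. We use the following form of Cartan's estimate. If $F$ is holomorphic and bounded by $1$ on a fixed complex neighborhood of $\Theta$, and $\max_\Theta|F|\ge\nu>0$, then
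\[
\pi(|F|\le t)\le Ct^{c/\log(2/\nu)} .
\]
This follows from the one-variable estimate \cite[Lecture 11]{Levin}, applied on the segments issuing from a maximum point and integrated in polar coordinates.

Apply it to a multiple of $\Delta^2$, and use $\Delta\le Cs$. If $\|f\|_\rho\le M$ and $\nu(f)\ge\nu>0$, we obtain $\pi(s\le t)\le Ct^a$ with
\[
a=a(\nu)=c/\log(C/\nu)\in(0,1].
\]
Hence $\E s^{-a/2}\le C$ and $\|\log s\|_{L^2}\le C/a$. The inequality $\log(1+x)\le4x^{a/4}/a$ gives
\begin{equation}\label{eq:sub}
\E\log(1+\mu^2/s^2)\le Ca^{-1}\mu^{a/2}\qquad(\mu>0).
\end{equation}

For an upper bound, we add a weak direct measurement of the parameter. Define
\[
f^\lambda(\theta)=(f(\theta),\lambda\theta),\qquad U_\tau(f)=\begin{cases}J_\tau(f),&q\le d,\\ J_\tau(f^\lambda),&q>d.\end{cases}
\]
The map $f^\lambda$ has $m\ge\lambda$ and $s\ge\lambda$ everywhere. So \eqref{eq:laplace} yields
\begin{equation}\label{eq:aug}
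|J_\sigma(f^\lambda)-\Lap(f^\lambda)|\le C\lambda^{1/3}\qquad(\sigma\le\tau).
\end{equation}

\begin{corollary}\label{cor:encl}
Let $\|f\|_\rho\le M$ and $\sigma\le\tau$. Then $J_\sigma(f)\le U_\tau(f)+C\lambda^{1/3}$. If $\nu(f)\ge\nu>0$ and $a=a(\nu)$, then $J_\sigma(f)\ge J_\tau(f)-Ca^{-1}\lambda^{a/2}$.
\end{corollary}

\begin{proof}
For $q\le d$, the upper bound is Lemma \ref{lem:basic}(i). For $q>d$, use $J_\sigma(f)\le J_\sigma(f^\lambda)$ and apply \eqref{eq:aug} at the levels $\sigma$ and $\tau$. The lower bound follows from Proposition \ref{prop:cont} and \eqref{eq:sub}.
\end{proof}

These bounds do not require regularity. For regular models they meet as $\tau\to0$, even if some designs are degenerate.

\begin{lemma}\label{lem:gap}
Let $g(\cdot,\xi)$ be regular for almost every $\xi$. Then, for $\tau\le c_g$:
\begin{enumerate}
\item[(i)] every design with $U_\tau(g,\xi)\ge J^*_\tau(g)-1$ has $\nu(g,\xi)\ge c_g$;
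\item[(ii)] $0\le U^*_\tau(g)-J^*_\tau(g)\le C_g\tau^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Corollary \ref{cor:encl}, applied to one regular design, shows that $J^*_\tau(g)\ge-C_g$ for all small $\tau$. For (i), it therefore suffices to show that $U_{\tau_j}(g,\xi_j)\to-\infty$ whenever $\tau_j\to0$, $\xi_j\to\xi$ and $\nu(g,\xi)=0$.

If $q>d$, this follows from \eqref{eq:aug} and $\Lap(f^\lambda)\le C+\log(\nu(f)+\lambda)$. If $q\le d$, Lemma \ref{lem:basic} gives $\limsup_jJ_{\tau_j}(g,\xi_j)\le J_{t}(g,\xi)$ for each fixed $t>0$. By Sard's theorem, $g(\Theta,\xi)$ is a compact null set. It is thus covered by $o(t^{-q})$ balls of radius $t$. The EIG at level $t$ is at most $C$ plus the logarithm of this number, so $J_t(g,\xi)\to-\infty$ as $t\to0$.

For (ii), only the upper bound in the case $q>d$ needs proof. The function $m(\theta,\xi)$ is globally subanalytic and positive almost everywhere. It is therefore continuous and positive outside a closed subanalytic null set $\mathcal Z$. Its infimum over the points at distance at least $x$ from $\mathcal Z$ is a positive subanalytic function of $x$, and so exceeds a power of $x$ for small $x$ \cite{DM}. The $x$-neighborhood of $\mathcal Z$ has volume $O(x)$ \cite{YC}. Consequently, for some $\beta\in(0,1]$,
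\[
\int_\Xi\pi\big(m(\cdot,\xi)<\lambda\big)\,d\xi\le C_g\lambda^\beta .
\]

Let $\xi_0$ maximize $U_\tau(g,\cdot)$, and put $\mu=\lambda^{\beta/(4k+4)}\ge\lambda$. The designs within $\mu^2$ of $\xi_0$ have volume at least $c\lambda^{\beta/2}$. One of them, $\xi_1$, therefore has $\pi(m<\lambda)\le C_g\lambda^{\beta/2}$. By (i) and continuity, $\nu(g,\xi_1)\ge c_g$. With $f_i=g(\cdot,\xi_i)$ we obtain
\[
U_\tau(f_0)-C\lambda^{1/3}\le\Lap(f_0^\mu)\le\Lap(f_1^\mu)+C\mu\le\Lap(f_1)+C_g\mu^{a/2}\le J_\tau(f_1)+C_g\tau^b .
\]
The first step uses \eqref{eq:aug} and $\mu\ge\lambda$. The second uses that $x\mapsto\log(x^2+\mu^2)$ is $\mu^{-1}$-Lipschitz. The last two use \eqref{eq:sub} and \eqref{eq:laplace}.
\end{proof}

\subsection{Spurious information}

Let $f$ be analytic with maximal rank $r_0$. By the constant rank theorem, the law of $f(\theta)$ has a density $\varrho$ with respect to the Hausdorff measure $\mathcal H^{r_0}$ on a countable union of $r_0$-dimensional manifolds. It therefore has an approximate tangent space $T_y$ at almost every $y$. Let $\Pi_y$ be the orthogonal projection onto $T_y^\perp$.

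\begin{theorem}\label{thm:bias}
Let $k=0$ and $\|f\|_\rho<M$.
\begin{enumerate}
\item[(a)] If $f$ is regular, there are $C_f,b>0$ such that $\sup_{\sigma\le1}|I_\sigma(f+u)-I_\sigma(f)|\le C_f\|u\|_\rho^b$ whenever $\|u\|_\rho$ is small enough.
\item[(b)] For every $f$ and every continuous $u$,
\begin{equation}\label{eq:spur}
\lim_{\sigma\to0}\big[I_\sigma(f+\sigma u)-I_\sigma(f)\big]=\mathcal S(u):=\MI\Big(\theta;\,\Pi_{f(\theta)}\big(u(\theta)+Z\big)\,\Big|\,f(\theta)\Big).
\end{equation}
\item[(c)] If $f$ is not regular, one of the maps $u(\theta)=\theta_ie_j$ satisfies $\lim_{t\to0}\mathcal S(tu)/t^2>0$.
\end{enumerate}
Thus the EIG is continuous at $f$, uniformly in $\sigma$, if and only if $f$ is regular.
\end{theorem}

\begin{proof}
(a) Let $\delta=\|u\|_\rho$ and $\tau=\sqrt\delta$. For $\sigma\ge\tau$, use Lemma \ref{lem:basic}(ii). For $\sigma<\tau$, apply Corollary \ref{cor:encl} to $f$ and to $f+u$. Their values of $J_\tau$ and of $U_\tau$ differ by at most $C\sqrt\delta$, and $\nu(f+u)\ge\nu(f)/2$. Lemma \ref{lem:gap}(ii) finishes the proof.

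(b) Let $\kappa_y$ be the law of $u(\theta)$ given $f(\theta)=y$. We claim that, for almost every $y$ and all compactly supported continuous $\Psi$,
\[
\sigma^{-r_0}\,\E\,\Psi\Big(\frac{f(\theta)-y}\sigma,u(\theta)\Big)\longrightarrow\varrho(y)\int_{T_y}\int\Psi(x,v)\,\kappa_y(dv)\,\mathcal H^{r_0}(dx).
\]
If $\Psi$ does not depend on $v$, this is the blow-up theorem for rectifiable measures \cite[Theorem 2.83]{AFP}. The general case follows at the common Lebesgue points of the functions $y\mapsto\int\phi\,d\kappa_y$, with $\phi$ in a countable dense set of continuous functions. At such a point, the ball of any radius $t$ has mass at most $C_yt^{r_0}$. So the limit also holds when $\Psi$ has Gaussian decay in $x$.

Let $p_1$ be the evidence of $f+\sigma u$. It follows that, for almost every $y$ and all $w\in\R^q$,
\[
\sigma^{q-r_0}p_1(y+\sigma w)\longrightarrow\varrho(y)(2\pi)^{-(q-r_0)/2}\int e^{-|\Pi_y(w-v)|^2/2}\,\kappa_y(dv).
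\]
The same holds for the evidence of $f$, with $v=0$. Use the notation of \eqref{eq:L2} for the perturbation $\sigma u$, and set $y=f(\theta)$. Almost surely,
\[
F_1-F_0\longrightarrow\log\frac{e^{-|\Pi_yZ|^2/2}}{\int e^{-|\Pi_y(u(\theta)+Z-v)|^2/2}\,\kappa_y(dv)} .
\]
The limit has mean $\mathcal S(u)$. By \eqref{eq:L2}, the left side is bounded in $L^2$, so the means converge.

(c) A map that is not regular has $r_0<q$, so $\Pi_y\ne0$. We claim that it is not injective on any set $\Theta\setminus\mathcal Z$ of full measure. If $r_0<d$, this follows from the constant rank theorem and Fubini's theorem. If $r_0=d$, the area formula shows that $f(\mathcal Z)$ is $\mathcal H^d$-null, and then that $f^{-1}(f(\mathcal Z))$ is null. Injectivity on $\Theta\setminus\mathcal Z$ would make the fiber of almost every $\theta$ a single point, so $f$ would be regular.

Hence $\theta$ is not almost surely a function of $f(\theta)$. So there are $i,j$ such that, with positive probability, $\Pi_ye_j\ne0$ and $\operatorname{Var}(\theta_i\mid y)>0$. For $u=\theta_ie_j$, the low signal expansion of mutual information \cite{GSV} and dominated convergence give
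\[
\mathcal S(tu)/t^2\longrightarrow\tfrac12\,\E\big[|\Pi_ye_j|^2\operatorname{Var}(\theta_i\mid y)\big]>0 .\qedhere
\]
\end{proof}

Formula \eqref{eq:spur} says that a discretization error comparable to the noise matters only through its component normal to the set of exact data, and only where it separates parameters that the exact model confuses. For example, replacing $(\theta^2,0)$ by $(\theta^2,\delta\theta)$ reveals the sign of $\theta$ once $\sigma\ll\delta$.

\section{Multilevel Double Loop Cylindrical Collocation}\label{sec:ml}

\subsection{The MLDLCC estimator}

Let $\mathcal I_w$ be tensor interpolation of degree $w$ at the Clenshaw--Curtis points of $\Theta\times\Xi$, and fix $1<\rho_1<\rho$. The decay and aliasing of Chebyshev coefficients give $\|F-\mathcal I_wF\|_{\rho_1}\le Ce^{-cw}\|F\|_\rho$. Following multilevel collocation \cite{TJWG}, define
\[
G_L=\sum_{\ell=0}^L\mathcal I_{w_\ell}(g_\ell-g_{\ell-1}),\qquad w_\ell=w_*(L-\ell+1),\quad g_{-1}=0,
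\]
and round its coefficients to $O(L)$ bits. For a large enough integer $w_*$,
\[
\|g-G_L\|_{\rho_1}\le Ch_L^\eta+C\sum_{\ell\le L} h_\ell^\eta e^{-cw_\ell}\le Ch_L^\eta .
\]
We can thus choose $\delta=\delta_L=Ch_L^\eta$ such that $\|g-G_L\|_{C^2}\le\delta$, and such that the coefficient of the tensor Chebyshev polynomial $T_\alpha$ in $g-G_L$ is at most $\delta\rho_1^{-|\alpha|}$. The solves cost
\begin{equation}\label{eq:solves}
C\sum_{\ell\le L}(w_\ell+1)^{d+k}h_\ell^{-\gamma}\le Ch_L^{-\gamma}.
\end{equation}

Write $G=G_L$. For a noise level $\tau\ge e^{-L^2}$, Theorem \ref{thm:poly} provides a design $\xi_\tau$ and numbers $v_\tau,v_\tau^+$ with
\[
|v_\tau-J_\tau(G,\xi_\tau)|\le\delta,\qquad|v_\tau-J_\tau^*(G)|\le\delta,\qquad|v_\tau^+-U^*_\tau(G)|\le\delta .
\]
This takes $L^C$ operations. Here $\tau$ and $\lambda$ are first rounded to $O(L^2)$ bits, which is harmless by Lemma \ref{lem:basic}.

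\subsection{Choice of the MLDLCC level}

We use four computable bounds on $\max_\xi|J_\tau(g,\xi)-J_\tau(G,\xi)|$, valid for $\tau\ge e^{-L^2}$.

\smallskip\noindent\textbf{[First order]} Lemma \ref{lem:basic}(ii) gives $B_1=C\delta/\tau$.

\smallskip\noindent\textbf{[Embedding]} By the decision procedure, find the largest power of two $\mu\in[2\delta,1]$ such that $|G(\theta,\xi)-G(\theta',\xi)|\ge\mu|\theta-\theta'|$ for all $\theta,\theta',\xi$. If one exists, Lemma \ref{lem:basic}(iii) gives $B_2=C\delta/\mu$.

\smallskip\noindent\textbf{[Average conditioning]} If $k=0$, Proposition \ref{prop:cond} gives $B_3=CL^2\Phi_G(\delta)$. It suffices to compute $\Phi_G(\delta)$ within a constant factor. It is comparable to $\delta+\sum_j2^{-j}\pi(\chi\le2^j\delta)$, summed over $0\le j\le CL$. Each of these sublevel sets is semialgebraic. Describe it without quantifiers, and apply Lemma \ref{lem:cells} to the polynomials in the description, with defect below $\delta$. Every leaf lies inside or outside the set, and has volume comparable to $\prod_ib_i(0)$.

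\smallskip\noindent\textbf{[Second order]} If $k=0$, choose $w=O(L)$ with $\sum_{|\alpha|>w}\rho_1^{-|\alpha|}\le\delta$, and put
\[
B_4=C\Big(\frac{\delta^2}{\tau^2}+\delta+\sum_{|\alpha|\le w}\sum_{j\le q}\rho_1^{-|\alpha|}\big|I_\tau(G+\delta T_\alpha e_j)-I_\tau(G)\big|\Big).
\]
The differences are computed within $\delta$ by Theorem \ref{thm:poly}. To see that $B_4$ is a bound, apply Lemma \ref{lem:basic}(ii) at $G$ and use $|I_G'[g-G]|\le\sum_{\alpha,j}\rho_1^{-|\alpha|}|I_G'[\delta T_\alpha e_j]|$. For $|\alpha|\le w$, each derivative is within $C\delta^2/\tau^2$ of the corresponding difference. The other terms sum to at most $C\delta^2/\tau$.

\smallskip
The bounds $B_1,B_2,B_3$ also hold with $U_\tau$ in place of $J_\tau$, because passing from $G$ to $G^\lambda$ does not decrease $m$. At level $L$, the method forms the following candidates.
\begin{enumerate}
\item[(T1)] If $\sigma\ge e^{-L^2}$, let $B$ be the least available bound at $\tau=\sigma$. The candidate is $\xi_\sigma$, with the interval $[v_\sigma-\delta-B,\ v_\sigma+\delta+B]$.
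\item[(T2)] For each $\tau\in\{\sqrt\delta,e^{-L^2}\}$ with $\tau>\sigma$, let $B$ be the least available of $B_1,B_2,B_3$. By maximizing the polynomial $\Delta^2$ of $G(\cdot,\xi_\tau)$, compute $\hat\nu$ with $\hat\nu\le\nu(g,\xi_\tau)\le\hat\nu+C\delta$. If $\hat\nu\ge\delta$, put $a=a(\hat\nu)$. The candidate is $\xi_\tau$, with the interval
\[
\big[v_\tau-\delta-B-Ca^{-1}\lambda^{a/2},\ \ v_\tau^++\delta+B+C\lambda^{1/3}\big].
\]
\end{enumerate}
The endpoints are rounded outward by at most $\delta$. The method starts at a sufficiently large fixed level and increases $L$ until some interval has length at most $\TOL$. It returns that candidate and the left endpoint.

\subsection{Work analysis}

\begin{theorem}\label{thm:work}
Under Assumption \ref{as:g}, MLDLCC is reliable. Its total work is at most $C$ times the cost of one evaluation on the finest mesh that it uses. For all $\sigma\in(0,1]$ and $\TOL\in(0,\frac12]$:
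\begin{enumerate}
\item[(a)] $W\le C(\sigma\,\TOL)^{-\gamma/\eta}$ for every $g$;
\item[(b)] $W\le C_g\TOL^{-b}$ if $g(\cdot,\xi)$ is regular for almost every $\xi$;
\item[(c)] $W\le C_g\TOL^{-\gamma/\eta}$ if $g(\cdot,\xi)$ is an embedding for every $\xi$.
\end{enumerate}
If $k=0$, the following also hold.
\begin{enumerate}
\item[(d)] Let $d\ne q$ and $\|f\|_\rho<M$. For almost every $A\in\R^{q\times d}$ such that $g(\theta)=f(\theta)+A\theta$ has $\|g\|_\rho<M$, we have $W\le C_g(\TOL^{-1}|\log\TOL|^5)^{\gamma/\eta}$ for all $\sigma$ and $\TOL$.
\item[(e)] For every $g$ and $\TOL$, $\ \limsup_{\sigma\to0}\sigma^{\gamma/\eta}W\le C\,\TOL^{-\gamma/(2\eta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each interval contains both $J^*_\sigma(g)$ and the value of $J_\sigma(g,\cdot)$ at its candidate. This is immediate for (T1), and follows from Corollary \ref{cor:encl} for (T2). So the output satisfies \eqref{eq:goal}. By \eqref{eq:solves}, level $L$ costs $Ch_L^{-\gamma}+L^C\le Ch_L^{-\gamma}$. The levels up to $L$ together cost $Ch_L^{-\gamma}\le C\delta_L^{-\gamma/\eta}$. It remains to bound the stopping level.

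(a) Once $\delta\le c\sigma\TOL$, we have $\sigma\ge e^{-L^2}$, and (T1) with $B_1$ stops the method.

Next, suppose that almost every design is regular, and consider (T2) with $L$ large and $B+\delta\le\frac12$. Then $U_\tau(g,\xi_\tau)\ge J_\tau(g,\xi_\tau)\ge J^*_\tau(g)-1$. By Lemma \ref{lem:gap}, $\hat\nu\ge c_g$, and the interval has length at most
\begin{equation}\label{eq:width}
C(B+\delta)+C_g\tau^b .
\end{equation}

(b) If $\sigma\ge\sqrt\delta$, use (T1). Otherwise use (T2) with $\tau=\sqrt\delta$. In both cases $B_1\le C\sqrt\delta$. So the length is at most $C_g$ times a positive power of $\delta$.

(c) For large $L$ we have $\mu\ge c_g$, so $B_2\le C_g\delta$. If $\sigma\ge e^{-L^2}$, use (T1). Otherwise use (T2) with $\tau=e^{-L^2}$, for which $\tau^b\le C_g\delta$. By \eqref{eq:width}, the length is at most $C_g\delta$.

(d) Let $A$ be uniform in a large ball, and fix $\theta$. We claim that the function $\chi$ of $g$ satisfies $\mathbb P_A(\chi(\theta)\le t)\le Ct$ for $t\le1$.

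Let $d>q$. If $s\le x$, then $|(Df+A)^Te|\le Cx$ for some $e$ in an $x$-net of the unit sphere of $\R^q$. The net has $Cx^{1-q}$ points, and each event has probability at most $Cx^d$. The total is at most $Cx^2$, and we take $x=\sqrt t$.

Let $d<q$. The difference quotients of $g$ at $\theta$ are $\int_0^1Df(\theta+xle)e\,dx+Ae$, where $|e|=1$, $l\ge0$ and $\theta+le\in\Theta$. They are Lipschitz in $(l,e)$, which ranges over a set with a $t$-net of $Ct^{-d}$ points. At each point of the net, the quotient has norm at most $Ct$ with probability at most $Ct^q$. The total is at most $Ct$, which proves the claim.

It follows that $\E_A\Phi_g(\delta_L)\le C\delta_LL$. Hence $\sum_L\Phi_g(\delta_L)/(\delta_LL^3)$ is finite for almost every $A$. For such $A$ we have $\Phi_g(\delta_L)\le C_g\delta_LL^3$. In particular $\chi>0$ almost everywhere, so $g$ is regular. The functions $m$ and $s$ of $G$ differ from those of $g$ by at most $\delta$, so $\Phi_G(\delta)\le C\Phi_g(\delta)$. Thus $B_3\le C_g\delta L^5$, and we conclude as in (c).

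(e) We have $0\le\mathcal S(tu)\le t^2\|u\|_\infty^2/2$. By \eqref{eq:spur} and Lemma \ref{lem:basic}(ii), $\limsup_{\sigma\to0}|I_g'[\sigma u]|\le Ct\|u\|_\infty^2$ for every $t>0$. Hence $I_g'[\sigma u]\to0$ for every continuous $u$.

Consider the first level with $\delta\le c_0\sigma\sqrt{\TOL}$, where $c_0\le1$ is a small constant. Expanding both terms around $g$ gives
\[
\big|I_\sigma(G+\delta T_\alpha e_j)-I_\sigma(G)\big|\le\big|I_g'[\sigma T_\alpha e_j]\big|+C\delta^2/\sigma^2 .
\]
The first term on the right is at most $2\sqrt q$ and tends to zero. By dominated convergence, $B_4\le Cc_0^2\,\TOL+o(1)$ as $\sigma\to0$, uniformly over the hierarchies. So (T1) stops the method by this level for all small $\sigma$.
\end{proof}

\subsection{Computational work discussion}

The next theorem shows that neither sampling nor a different allocation of solves improves the orders in (a), (c) and (e), or the power of $\TOL$ in (d).

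\begin{theorem}\label{thm:lower}
Every reliable method, deterministic or randomized, satisfies the following.
\begin{enumerate}
\item[(a)] For all $\sigma$ and $\TOL\le c$, we have $\sup_gW\ge c(\sigma\,\TOL)^{-\gamma/\eta}$.
\item[(b)] Suppose that $g(\cdot,\xi)$ is an embedding for every $\xi$, or that $k=0$ and $g$ is not constant. Then $W\ge c_g\TOL^{-\gamma/\eta}$ for all $\sigma$ and $\TOL\le c_g$.
\item[(c)] If $k=0$ and $g$ is not regular, then $\liminf_{\sigma\to0}\sigma^{\gamma/\eta}W\ge c_g\TOL^{-\gamma/(2\eta)}$ for $\TOL\le c_g$.
\end{enumerate}
Consequently, for $k=0$, some reliable method has $\sup_\sigma W(g,\sigma,\TOL)<\infty$ for every $\TOL$ if and only if $g$ is regular.
\end{theorem}

\begin{proof}
Suppose that $\|\tilde g\|_\rho<M$, $\|\tilde g-g\|_\rho\le\delta$ and $|I^*_\sigma(\tilde g)-I^*_\sigma(g)|>\TOL$. No output is correct for both models. Compare the hierarchy $g_\ell\equiv g$ with the hierarchy that equals $g$ while $C_wh_\ell^\eta\ge\delta$ and equals $\tilde g$ afterwards. Both are admissible, and the method behaves identically on them until it uses a level with $C_wh_\ell^\eta<\delta$. It must therefore use such a level with probability at least $1/3$. Hence
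\begin{equation}\label{eq:two}
W(g,\sigma,\TOL)\ge c\,\delta^{-\gamma/\eta}.
\end{equation}
We also use the identity of Guo, Shamai and Verd\'u \cite{GSV},
\begin{equation}\label{eq:mmse}
\frac d{dt}I_\sigma(e^tf)=\sigma^{-2}\,\E\big|e^tf(\theta)-\E[e^tf(\theta)\mid Y]\big|^2,\qquad Y=e^tf(\theta)+\sigma Z .
\end{equation}

(a) Take $g=c\sigma\theta_1e_1$. Then $I_\sigma(e^tg)$ does not depend on $\sigma$ and has a positive derivative in $t$. Apply \eqref{eq:two} to $\tilde g=e^{C\,\TOL}g$.

(b) Let $f=g(\cdot,\xi)$ for an optimal design $\xi$. There are a box $Q\subset\Theta$ and a coordinate $\theta_i$ such that $f$ is bi-Lipschitz on the segments of $Q$ in that direction. The box and the constants can be chosen to depend only on $g$.

Reveal whether $\theta\in Q$, and reveal the other coordinates. This does not increase the mean square error in \eqref{eq:mmse}. Let $0\le t\le1$. On $Q$, Lemma \ref{lem:basic}(iii) bounds the conditional information about $\theta_i$ by $\log(C_g/\sigma)$. So the conditional entropy of $\theta_i$ given $Y$ is at least $\log(c_g\sigma)$, and its mean conditional variance is at least $c_g\sigma^2$. The bi-Lipschitz bound transfers this to $e^tf(\theta)$. Thus the derivative \eqref{eq:mmse} is at least $c_g$. Apply \eqref{eq:two} to $\tilde g=e^{C_g\TOL}g$.

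(c) Take $u$ from Theorem \ref{thm:bias}(c) and $t=C_g\sqrt{\TOL}$, so that $\mathcal S(tu)>\TOL$. By \eqref{eq:spur}, the bound \eqref{eq:two} applies to $\tilde g=g+t\sigma u$ for all small $\sigma$.

The last statement follows from (c) and Theorem \ref{thm:work}(b).
\end{proof}

\begin{Remark}
The exponent in Theorem \ref{thm:work}(b) must depend on the model. Let $d=q=1$ and $g=c\,\theta^{2j+1}$ with $j\ge1$. By \eqref{eq:laplace},
\[
\lim_{\sigma\to0}\big[I_\sigma(g+\delta\theta)-I_\sigma(g)\big]=\E\log(1+\delta/g')\ge c_g\delta^{1/(2j)}
\]
for small $\delta$. Then \eqref{eq:two} gives $\sup_\sigma W\ge c_g\TOL^{-2j\gamma/\eta}$ for every reliable method.
\end{Remark}

\begin{Remark}
Theorem \ref{thm:lower} concerns methods that know only Assumption \ref{as:g}. Knowledge of the discretization can help. If the error $u$ is a function of $g(\theta)$, as when the mesh preserves the symmetries that prevent identification, then $\mathcal S(u)=0$.
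\end{Remark}

\section{Conclusion}

For analytic models in fixed dimensions, nesting, concentration of the posterior and global optimization together add only a constant factor to the cost of one solve on the finest mesh. For a fixed design, that mesh can be chosen independently of the noise exactly when the model is regular. Otherwise its error must be of order $\sigma\sqrt{\TOL}$ as $\sigma\to0$, because a larger error can be mistaken for information.

We have not determined the optimal exponent for every singular regular model, nor for generic models with $d=q$. The repeated elimination in Lemma \ref{lem:cells} makes the constants very large except in low dimensions, and the method has not been implemented. Constructing the cells adaptively, without elimination, is the natural next step toward a practical version.

\end{document}
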